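# No Bottleneck in the Latent Space: Dimension-Free Guarantees for Statistical Robustness Assessment

Claude

*Autonomous unpublished manuscript*

## Abstract

Rare-event tests of network robustness handle non-Gaussian noise by writing it as a function of a Gaussian vector and running a Markov chain on this latent vector. The change of variables destroys convexity, even for a linear classifier. We ask whether it also creates bottlenecks, and we show that it does not when the noise has independent log-concave components. The latent image of any convex region of probability $p$ satisfies a weak Poincaré inequality with constant $O(\log 1/p)$, in every dimension. For linear classifiers, the standard sampler mixes in $O(\log^2 1/p)$ steps. Both orders are optimal. As a consequence, the two-particle test of Tit, Furon and Rousset approaches its idealized error probabilities with a number of calls that is polylogarithmic in the critical probability and independent of the dimension. This holds for linear classifiers and, under a margin condition, for concave Lipschitz networks.

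## 1 Introduction

Let $\pi_0$ be the law of a randomly corrupted input in $\mathbb R^n$, and let $h$ be a score which is positive when the network fails. The failure probability $p=\pi_0(h>0)$ is often far too small for crude Monte Carlo.

**Statistical certification** Tit et al. [2021] compare $p$ with a critical value $p_c$ by running $O(\log 1/p_c)$ iterations of the Last Particle algorithm of Guyader et al. [2011]. Their error probabilities are exact if every iteration draws an independent sample from $\pi_0$ conditioned on a region $\{h>L\}$. In practice, $t$ steps of a Markov chain replace that draw. Their coupling argument justifies the replacement as $t\to\infty$, but its bound is informative only when $t$ is at least of order $1/p_c$.

**Isoprobabilistic transformation** The chain does not move the input. It moves a Gaussian vector $G$, and the input is $T(G)$ for a map $T$ sending the Gaussian law to $\pi_0$. For uniform noise on an $\ell_\infty$ ball, $T$ applies the normal c.d.f. $\Phi$ to each component. A half-space then becomes a set such as $\{\sum_i\Phi(g_i)>L\}$, which is not convex for $0<L<n-1$. The usual arguments for fast mixing are lost for the simplest classifier. Can the transformation turn an easy sampling problem into a hard one?

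**This work** shows that it cannot, for independent log-concave noise components.

- Theorem 1 rules out bottlenecks in the latent image of any convex region, with a universal constant.
- Theorem 2 bounds the mixing time of the sampler by $O(\log^2 1/p)$ for affine scores.
- Theorem 3 validates the test with two particles, the number used in the network experiments of Tit et al. For affine scores, $O(\log^3(1/p_c)\log\log(1/p_c))$ calls suffice.

Section 5 shows that the first two results are sharp, and that Theorem 1 fails for Weibull tails slightly heavier than exponential.

## 2 Related work

This section reviews what is known about the sampler and about the inequality behind it.

**Splitting with Markov moves** Sampling in the latent Gaussian space is standard in reliability engineering [Papaioannou et al., 2015]. Breitung [2017] gives examples where the geometry of the score misleads splitting. Cérou and Guyader [2016] analyze adaptive splitting when the number of particles tends to infinity. Finite-sample analyses such as [Le Fay et al., 2026] take a mixing bound as an input. Hairer et al. [2014] prove dimension-free gaps for the proposal used here, for targets with a locally Lipschitz log-density with respect to the Gaussian, which excludes hard constraints. We know of no earlier bound that is both dimension-free and polylogarithmic in $1/p$ for this sampler under uniform noise, even for a half-space.

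**Isoperimetry** The closest results are due to Milman [2010] and Barthe and Milman [2013]. They transfer functional inequalities to a conditioned measure at a cost polylogarithmic in $1/p$, provided that convexity holds *in the metric in which gradients are measured*. Here, convexity holds in the input space while gradients are taken in the latent space. For uniform noise, their inequality reads in latent coordinates

$$\operatorname{Var}f\le C\log(e/p)\;\mathbb E\sum_i e^{G_i^2}\,(\partial_if(G))^2 .$$

Theorem 1 removes the weights $e^{G_i^2}$, at the price of a small remainder. Recent dimension-free bounds for isotropic log-concave measures [Balasubramanian and Kasiviswanathan, 2026] also concern the Euclidean metric of the input space. The cross-ratio inequality of Lovász [1999] is non-Euclidean, but on a cube it controls a sup-norm and loses a factor depending on $n$.

**Localization** We condition on a noisy observation that makes the measure strongly log-concave while revealing little. This idea comes from stochastic localization [Eldan, 2013, El Alaoui and Montanari, 2022, Chen and Eldan, 2022]. The non-Euclidean versions of Gopi et al. [2023] and Gu et al. [2026] add an integer multiple of a log-Laplace transform to the potential. We need an arbitrarily small multiple of a prescribed metric. Our main new ingredient is a Poisson observation that supplies it by borrowing curvature from $\pi_0$.

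## 3 Our approach to the latent geometry

Sect. 3.1 fixes the setting and recalls two classical inequalities. Sect. 3.2 presents the observation, which Sect. 3.3 uses to prove the main theorem. Throughout, $C$ and $c$ denote positive universal constants whose values may change.

### 3.1 Setting

Let $\pi_0$ be a product of $n$ laws with log-concave densities. The $i$-th law has c.d.f. $F_i$ and density $e^{-V_i}$ on an open interval $I_i$. Let $\gamma=\mathcal N(0,\mathrm{Id}_n)$ and

$$T(g)=\big(F_i^{-1}(\Phi(g_i))\big)_{i\le n}.$$

For a convex set $\mathcal R$ with $p=\pi_0(\mathcal R)>0$, put $A=T^{-1}(\mathcal R)$ and $\nu=\gamma(\cdot\mid A)$.

Consider one component and drop its index. Write $\bar F=1-F$. Define $\zeta=\log(2F)$ where $F\le1/2$, and $\zeta=-\log(2\bar F)$ elsewhere. Then $\zeta(X)$ has density $e^{-|z|}/2$, and $\zeta'=F'/\min(F,\bar F)$. By log-concavity, $F'/\bar F$ is nondecreasing, $F'/F$ is nonincreasing, and

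$$-F'/F\le V'\le F'/\bar F. \tag{1}$$

The function $z=\zeta\circ T$ does not depend on the law. Its derivative is the normal hazard rate at $|g|$, so that $\max(|g|,\sqrt{2/\pi})\le z'(g)\le1+|g|$. In particular $|z(g)|\le|g|+g^2/2$. Setting $b(z)=1/(4+|z|)$, we get

$$b(z(g))\,z'(g)^2\ge 1/9. \tag{2}$$

We write $\mathsf c(z)=\min(z^2,|z|)$ and use the following results.

**(BL)** [Brascamp and Lieb, 1976]; see also [Gu et al., 2026, Fact 4]. Let $\Theta$ be $C^2$ with positive definite Hessian on an open convex set. Under any probability density of the form $e^{-\Theta}$ times a log-concave function, bounded locally Lipschitz functions satisfy $\operatorname{Var}f\le\mathbb E\langle(\nabla^2\Theta)^{-1}\nabla f,\nabla f\rangle$.

**(T)** [Talagrand, 1996, Theorem 1.2]. Let $Z$ have independent components of density $e^{-|z|}/2$. Any random vector $Z'$ can be coupled with $Z$ so that $\mathbb E\sum_i\mathsf c(Z_i-Z_i')\le C\,\mathrm{KL}(Z'\|Z)$.

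### 3.2 A Poisson observation

Given a component $x\in I$, we will observe a Poisson process of intensity $a_y(x)M(dy)$.

**Proposition 1.** *For every $\kappa\in(0,1]$, there are a $\sigma$-finite measure $M$ and log-concave functions $a_y:I\to[0,\infty)$ such that $\Psi(x)=\int a_y(x)M(dy)$ is finite and:*

*(a) $(V+\Psi)''\ge\frac\kappa2\,b(\zeta)\,\zeta'^2$ in the sense of distributions;*

*(b) $\min\big\{1,\int(\sqrt{a_y(x)}-\sqrt{a_y(x')})^2M(dy)\big\}\le C\kappa\,\mathsf c(\zeta(x)-\zeta(x'))$ for all $x,x'\in I$.*

The construction is given in Appendix A. Property (a) says that the observation adds curvature in the latent metric. Property (b) says that it carries little information.

### 3.3 A dimension-free Poincaré inequality

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and every bounded locally Lipschitz $f:\mathbb R^n\to\mathbb R$,*

$$\operatorname{Var}_\nu f\le C\log\Big(\frac e{p\varepsilon}\Big)\int|\nabla f|^2d\nu+\varepsilon\|f\|_\infty^2. \tag{3}$$

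This is a weak Poincaré inequality in the sense of Röckner and Wang [2001]. The remainder can be any fixed power of $p$ while the constant stays of order $\log(e/p)$.

*Proof.* Given $G$, set $X=T(G)$. Let $Y=(Y_1,\dots,Y_n)$ be independent Poisson processes with intensities $a^{(i)}_y(X_i)M_i(dy)$, given by Proposition 1 with a common $\kappa$.

*Step 1: The conditional laws have a spectral gap.* Let $G\sim\nu$. The density of $X$ given $Y$ is proportional to

$$\mathbb 1_{\mathcal R}(x)\prod_i\Big(e^{-(V_i+\Psi_i)(x_i)}\prod_{y\in Y_i}a^{(i)}_y(x_i)\Big).$$

By (a), this is a log-concave function times $\exp(-\sum_i\Theta_i(x_i))$, where $\Theta_i''=\frac\kappa2b(\zeta_i)\zeta_i'^2$. Apply (BL) to $f\circ T^{-1}$. Since $\zeta_i'(T_i)T_i'=z'$, inequality (2) gives

$$\mathbb E\operatorname{Var}(f(G)\mid Y)\le\frac{18}\kappa\int|\nabla f|^2d\nu. \tag{4}$$

*Step 2: The observation reveals little.* Let $d_i^2$ be the integral in (b) for component $i$. The Hellinger affinity between the laws of $Y$ given $X=x$ and given $X=x'$ is $\exp(-\frac12\sum_id_i^2)$. Their squared total variation distance is therefore at most

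$$1-e^{-\sum_id_i^2}\le\sum_i\min(1,d_i^2)\le C\kappa\sum_i\mathsf c\big(\zeta_i(x_i)-\zeta_i(x_i')\big).$$

Let $\mathbb P_S$ be the law of $Y$ when $G\sim\gamma(\cdot\mid S)$. By (T) and Jensen's inequality,

$$\|\mathbb P_S-\mathbb P_{\mathbb R^n}\|_{\rm TV}^2\le C_1\kappa\log(1/\gamma(S))$$

for a universal $C_1\ge1$. Put $\ell=\log(e/(p\varepsilon))$ and choose $\kappa=1/(16C_1\ell)$. Then any $S_0,S_1\subset A$ of $\nu$-measure at least $\varepsilon$ satisfy $\|\mathbb P_{S_0}-\mathbb P_{S_1}\|_{\rm TV}\le1/2$.

*Step 3: Separating two sets is costly.* Let $\chi$ be bounded and locally Lipschitz, equal to $0$ on $S_0$ and to $1$ on $S_1$, where $\nu(S_0)\ge\nu(S_1)\ge\varepsilon$. For $G\sim\nu$,

$$\mathbb E\operatorname{Var}(\chi(G)\mid Y)\ge\tfrac12\,\mathbb E\min_{j=0,1}\mathbb P(G\in S_j\mid Y)\ge\tfrac12\nu(S_1)\big(1-\|\mathbb P_{S_0}-\mathbb P_{S_1}\|_{\rm TV}\big).$$

Together with (4), this yields

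$$\nu(S_1)\le C\ell\int|\nabla\chi|^2d\nu. \tag{5}$$

*Step 4: Conclusion.* We use the standard dyadic argument, as in [Barthe et al., 2005]. Assume $\|f\|_\infty\le1$, let $f_0$ be a median of $f$, and put $u=(f-f_0)_+\le2$. Then

$$\int u^2d\nu\le\sum_{j\le1}4^{j+1}\nu(u\ge2^j).$$

The terms with $\nu(u\ge2^j)<\varepsilon$ sum to at most $22\varepsilon$. For any other term, apply (5) to $\chi=\min\{1,(2^{1-j}u-1)_+\}$, which vanishes on a set of measure at least $1/2$. That term is at most $C\ell\int_{\{2^{j-1}<u<2^j\}}|\nabla f|^2d\nu$. Sum over $j$, treat $(f_0-f)_+$ likewise, and replace $\varepsilon$ by $\varepsilon/44$. $\square$

## 4 Sampling procedures

This section turns Theorem 1 into guarantees for the sampler and for the test. We write $H=h\circ T$.

### 4.1 Reversible proposals

Fix a strength $s>0$, and put $\rho=(1+s^2)^{-1/2}$ and $\tau=s\rho$. The proposal $Q(g,\cdot)$ is the law of $\rho g+\tau\xi$ with $\xi\sim\gamma$. The sampler $P$ accepts the proposal if it lies in $A$ and stays at $g$ otherwise. It is reversible for $\nu$, with Dirichlet form

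$$\mathcal E(f)=\langle f,(I-P)f\rangle_\nu=\tfrac12\int D\,d\nu,\qquad D(g)=\int_A(f(g')-f(g))^2Q(g,dg').$$

The operator $Q$ is positive semidefinite on $L^2(\gamma)$, and rejections add a nonnegative multiplication operator. Hence $P$ is positive semidefinite, and

$$\|f\|_{L^2(\nu)}^2-\|Pf\|_{L^2(\nu)}^2\ge\mathcal E(f). \tag{6}$$

**Proposition 2.** *Let $s,\beta\in(0,1]$, $\ell\ge1$ and $p\ge e^{-\ell}$. Let $A'\subset A$ be the latent image of a convex set, with $\nu(A')\ge1/2$, and put $\nu'=\gamma(\cdot\mid A')$. Assume that $\gamma\{g\in A':Q(g,A)\le\beta\}\le e^{-2\ell}$. Then every bounded measurable $f$ on $A$ satisfies*

$$\operatorname{Var}_{\nu'}f\le\frac{C\ell}{s^2\beta^2}\Big(\mathcal E(f)+e^{-\ell}\|f\|_\infty^2\Big).$$

*Proof.* Assume $\|f\|_\infty\le1$. Put $q=Q\mathbb 1_A$ and $\tilde f=Q(f\mathbb 1_A)/\max(q,\beta)$. For bounded $u$ we have $\nabla Qu(g)=s^{-1}\mathbb E[\xi\,u(\rho g+\tau\xi)]$, so $|\nabla Qu|^2\le s^{-2}Q(u^2)$. Thus $\tilde f$ is bounded by $1$ and $2/(s\beta)$-Lipschitz.

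Let $g\in A$ with $q(g)>\beta$. The number $a=\tilde f(g)$ minimizes $Q((f-a)^2\mathbb 1_A)(g)$, and $\nabla\tilde f(g)=\nabla Q((f-a)\mathbb 1_A)(g)/q(g)$. This and Jensen's inequality give

$$|\nabla\tilde f(g)|^2\le D(g)/(s\beta)^2,\qquad(f(g)-\tilde f(g))^2\le D(g)/\beta.$$

The remaining points have $\nu'$-measure at most $2e^{-\ell}$, and $\int D\,d\nu'\le4\mathcal E(f)$. Now write $\operatorname{Var}_{\nu'}f\le2\operatorname{Var}_{\nu'}\tilde f+2\int(f-\tilde f)^2d\nu'$, and apply Theorem 1 to $\tilde f$ on $A'$ with $\varepsilon=e^{-\ell}$. $\square$

### 4.2 Affine scores

For an affine score, a proposal improves the score with constant probability from all but exponentially few points.

**Proposition 3.** *There are universal $\beta,c_0\in(0,1)$ such that, for every nonconstant affine $h$, every $\ell\ge1$ and $s=c_0/\sqrt\ell$,*

$$\gamma\big\{g:Q(g,\{H\ge H(g)\})\le\beta\big\}\le e^{-2\ell}.$$

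The proof is given in Appendix B.

**Theorem 2.** *Let $h$ be affine and nonconstant, and let $A=\{H>L\}$ have measure $p\ge e^{-\ell}$, with $\ell\ge1$. For $s=c_0/\sqrt\ell$, every bounded $f$ satisfies*

$$\operatorname{Var}_\nu(P^tf)\le\big(e^{-t/(C\ell^2)}+C\ell^2e^{-\ell}\big)\|f\|_\infty^2 .$$

*Proof.* Assume $\|f\|_\infty\le1$ and put $v_t=\operatorname{Var}_\nu(P^tf)$. Proposition 3 allows us to apply Proposition 2 with $A'=A$. With (6), this gives $v_t-v_{t+1}\ge v_t/(C\ell^2)-e^{-\ell}$. Iterate. $\square$

### 4.3 The test with finitely many proposals

The test starts from two independent draws from $\gamma$. At iteration $k$, the lower score becomes the level $L_k$. The lower particle is replaced by the result of $t$ steps of the sampler for $\{H>L_k\}$, started from the other particle. The network is certified if $L_m\le0$. This takes at most $mt+2$ calls.

Let $\Gamma_m$ be a Gamma variable with shape $m$ and rate $2$. With perfect sampling, the probability of certification is $\mathbb P(\Gamma_m\le\log1/p)$ [Tit et al., 2021]. One takes the least $m$ that makes it at most $\alpha\le1/2$ when $p=p_c$. Then $\log(1/p_c)\le m\le C\log(1/(\alpha p_c))$.

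**Theorem 3.** *There is a universal constant $K$ with the following property. Let $m\ge1$, $\delta\in(0,1/2]$ and $\theta\ge1$. Put $U=\theta m/\delta$ and $\ell=K(m+\log U)$. Assume one of the following.*

*(a) The score $h$ is affine and nonconstant, $\theta=1$, and*
$$s=c_0/\sqrt\ell,\qquad t=\lceil K\ell^2\log U\rceil.$$

*(b) The score $h$ is concave and has no atom under $\pi_0$. For some margin $\Delta>0$, we have $\pi_0(h>\Delta)\ge e^{-m}$ and $H$ is $\theta\Delta$-Lipschitz. Moreover,*
$$s=\frac{\delta}{384\,\theta m^2\sqrt\ell},\qquad t=\lceil K\theta^2\ell^2m^6\delta^{-4}\log U\rceil.$$

*Then, with $p=\pi_0(h>0)$,*
$$\big|\mathbb P(\text{certification})-\mathbb P(\Gamma_m\le\log1/p)\big|\le\delta .$$

*Proof and remarks.* The proof is given in Appendix C. Fix $\alpha$ and $\delta$.

In case (a), the false positive probability is at most $\alpha+\delta$ for every $p\ge p_c$, and the cost is $O(\log^3(1/p_c)\log\log(1/p_c))$ calls. For a linear classifier with $k+1$ classes, one runs the test against each competing class with critical value $p_c/k$, and certifies if all runs do.

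Case (b) covers concave ReLU networks of any depth. The false positive probability is at most $\alpha+\delta$ whenever $\pi_0(h>\Delta)\ge p_c$. The cost is $\theta^2\log^9(1/p_c)$ up to factors polynomial in $\log\theta$ and $\log\log(1/p_c)$; we have not optimized this exponent. For uniform noise on an $\ell_\infty$ ball of radius $r$, one may take $\theta=\max(1,r\operatorname{Lip}(h)/\Delta)$, where $\operatorname{Lip}(h)$ is the Euclidean Lipschitz constant.

In both cases the test always certifies when $p=0$. $\square$

## 5 Evaluation on three examples

This section proves that the orders in Theorems 1 and 2 are optimal, and that log-concavity cannot be dropped.

### 5.1 Uniform noise

**Proposition 4.** *For uniform noise and $\varepsilon=1/200$, the constant in (3) cannot be $o(\log1/p)$.*

*Proof.* Take $\mathcal R=\{x\in(0,1)^n:\max_ix_i-\min_ix_i<1/2\}$, so that $p=(n+1)2^{-n}$. The function $f(g)=\frac1n\sum_i\Phi(g_i)$ satisfies $|\nabla f|^2\le1/n$. Given $X\in\mathcal R$, the variable $\min_iX_i$ has density $2n/(n+1)\ge1$ on $(0,1/2)$. When it equals $u<1/2$, the conditional mean of $f$ is $u+(n-1)/(4n)$. Hence $\operatorname{Var}_\nu f\ge1/96$, and the constant must be at least $cn$. $\square$

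### 5.2 Exponential noise

**Proposition 5.** *Take two standard exponential components and $\mathcal R=\{x_1+x_2>L\}$, with $\ell=\log(1/p)\ge1$. There is $f:A\to[0,1]$ such that, for every strength $s>0$,*
$$\operatorname{Var}_\nu(P^tf)\ge\tfrac1{12}-Ct/\ell^2 .$$

*Proof.* Let $f=x_1/(x_1+x_2)$, which is uniform on $(0,1)$ under $\nu$. It is the squared cosine of the polar angle of $(\sqrt{x_1},\sqrt{x_2})$. This vector is a Lipschitz function of $g$, and its norm on $A$ exceeds $\sqrt L\ge\sqrt\ell$. Thus $|f(g)-f(g')|^2\le C|g-g'|^2/\ell$ on $A$.

Let $G\sim\nu$, let $G'\sim Q(G,\cdot)$, and put $d=1-\rho$. Gaussian hypercontractivity [Nelson, 1973] states that $\langle\mathbb 1_A,Q\mathbb 1_A\rangle_\gamma\le p^{2/(1+\rho)}$, so $\mathbb P(G'\in A)\le e^{-d\ell/2}$. Also $\mathbb E|G|^4\le C\ell^2$, because $\nu(|g|^2>u)\le e^{\ell-u/2}$. By the Cauchy–Schwarz inequality,

$$\mathcal E(f)\le\frac C\ell\,(d^2\ell+d)\,e^{-d\ell/4}\le\frac C{\ell^2}.$$

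The spectral theorem gives $\operatorname{Var}_\nu(P^tf)\ge\operatorname{Var}_\nu f-2t\,\mathcal E(f)$. $\square$

### 5.3 Weibull noise

**Proposition 6.** *Take two components with tail $e^{-x^a}$, where $0<a<1$, and $\mathcal R=\{x_1+x_2>L\}$. For large $L$, an inequality of the form (3) with $\varepsilon=1/2$ needs a constant of at least $p^{-c_a}$, where $c_a>0$ depends only on $a$.*

*Proof.* We have $p\ge e^{-L^a}$. Define $g_*$ by $\Phi(-g_*)=e^{-(L/2)^a}$. On $S=A\cap\{|g_1-g_2|<1\}$, both coordinates exceed $g_*-1$. Hence

$$\nu(S)\le\exp\big(-(2^{1-a}-1-o(1))L^a\big).$$

The function $f=\max(-1,\min(1,g_1-g_2))$ has mean zero by symmetry. Its variance is at least $1-\nu(S)$, while $\int|\nabla f|^2d\nu=2\nu(S)$. $\square$

## 6 Conclusion

For independent log-concave noise, the isoprobabilistic transformation costs a factor $\log(1/p)$ in the Poincaré constant of a convex region, whatever the dimension. This is enough to prove the efficiency of the two-particle test without assuming that its chain mixes.

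There are three limitations. 1) We do not know whether the remainder in (3) can be removed. 2) Theorem 3 concerns affine or concave scores and a fixed strength, so it does not cover general networks or adaptive tuning. 3) The constants are not numerical, and they do not validate a particular choice such as $t=40$.

## A Proof of Proposition 1

**Step 0: A building block.** Consider functions $u$ and $w\ge0$ on $I$, where $u$ is locally Lipschitz and $u'$ has locally bounded variation. Assume one of two cases:

- both are nondecreasing, and $w$ vanishes near the left end of $I$;
- both are nonincreasing, and $w$ vanishes near the right end of $I$.

Set

$$a_y(x)=(u(x)-u(y))_+^2,\qquad M(dy)=\tfrac12|dw|(y).$$

Let $\Omega(x)$ be the integral of $w|u'|$ over $\{y<x\}$ in the first case, and over $\{y>x\}$ in the second. The total intensity $\Psi$ is finite, and Fubini's theorem gives $\Psi'=u'\Omega$. In both cases $\Omega'=wu'$. Therefore

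$$\Psi''=wu'^2+\Omega u'',\qquad\int\big(\partial_x\sqrt{a_y(x)}\big)^2M(dy)\le\tfrac12wu'^2\ \text{ a.e.} \tag{7}$$

**Step 1: Six blocks.** Put $v=\max(V',0)$. Write $V=V_++V_-$ with $V_+'=v$; both parts are convex. We use the following blocks.

| Block | $u$ | $w$ | Monotonicity |
|---|---|---|---|
| 1 | $F$ | $\kappa\,b(\zeta)\,\bar F^{-2}\,\mathbb 1_{\zeta>0}$ | nondecreasing |
| 2 | $-V_+$ | $\kappa\,b(\max(\zeta,0))\,\mathbb 1_{\zeta<1/\kappa}$ | nonincreasing |
| 3 | $x$ | $\kappa^2\zeta'^2\,\mathbb 1_{\zeta>0}$ | nondecreasing |

In block 1, $w=4\kappa e^{2\zeta}/(4+\zeta)$ on $\{\zeta>0\}$, which increases. In block 3, $\zeta'$ is the hazard rate on $\{\zeta>0\}$, which is nondecreasing.

Every $a_y$ is log-concave. In block 1, $\sqrt{a_y}$ is the distribution function of the log-concave function $F'\mathbb 1_{(y,\infty)}$. In blocks 2 and 3, it is the positive part of a concave function.

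We add the three mirror blocks, obtained by applying this construction to the reflected law. The measure $M$ is the disjoint union of the six measures.

**Step 2: Curvature.** By (1),

$$v\le\zeta'\ \text{ on }\{\zeta\ge0\},\qquad v\le e^{\zeta}\zeta'\ \text{ on }\{\zeta<0\}. \tag{8}$$

For block 1, note that $(e^zb(z))'\ge\frac34e^zb(z)$ for $z>0$. On $\{\zeta>0\}$ this gives

$$\Omega_1=2\kappa\int_0^\zeta e^zb(z)\,dz\le\tfrac43\,\kappa\,b(\zeta)/\bar F.$$

Since $F''=-V'F'$, (7) yields

$$\Psi_1''\ge\kappa b(\zeta)\big(\zeta'^2-\tfrac43\zeta'v\big)\mathbb 1_{\zeta>0}\ge\kappa b(\zeta)\big(\tfrac12\zeta'^2-v^2\big)\mathbb 1_{\zeta>0}.$$

The other two blocks cancel the negative term. For block 2, (8) gives

$$\Omega_2\le\kappa\Big(\frac14+\log\Big(1+\frac1{4\kappa}\Big)\Big)\le1,\qquad\text{hence}\qquad\Psi_2''\ge\kappa b(\zeta)v^2\,\mathbb 1_{0<\zeta<1/\kappa}-V_+''.$$

This is where curvature is borrowed from $\pi_0$. For block 3, (8) gives

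$$\Psi_3''=\kappa^2\zeta'^2\,\mathbb 1_{\zeta>0}\ge\kappa b(\zeta)v^2\,\mathbb 1_{\zeta\ge1/\kappa}.$$

Summing, $(V_++\Psi_1+\Psi_2+\Psi_3)''\ge\frac\kappa2b(\zeta)\zeta'^2\mathbb 1_{\zeta>0}$. The mirror blocks and $V_-$ satisfy the same bound with $\mathbb 1_{\zeta<0}$. This proves (a).

**Step 3: Information.** By (8) and $e^{-2|z|}/4\le b(z)$, blocks 1 and 2 satisfy $wu'^2\le\kappa b(\zeta)\zeta'^2$. Block 3 satisfies $wu'^2\le\kappa^2\zeta'^2$. Let $x<x'$ and $d=\zeta(x')-\zeta(x)$. By (7) and Minkowski's integral inequality,

$$\big\|\sqrt{a_\cdot(x)}-\sqrt{a_\cdot(x')}\big\|_{L^2(M)}\le\int_{\zeta(x)}^{\zeta(x')}\sqrt{2\kappa b(z)+\kappa^2}\,dz\le C\sqrt{\kappa\,\mathsf c(d)}+\kappa d .$$

Finally, $\min(1,\kappa^2d^2)\le\kappa\,\mathsf c(d)$. This proves (b). $\square$

## B Proof of Proposition 3

**Step 0: Normalization.** Rescale each component so that $T_i'(0)=1$, and write $H(g)=w_0+\sum_iw_iT_i(g_i)$. We have $(\log T_i')'=-g+V_i'(T_i)T_i'$ and $T_i'=z'/\zeta_i'(T_i)$. Moreover, $|V_i'|\le\zeta_i'$ by (1), and $\zeta_i'$ is smallest at the median. It follows that

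$$|(\log T_i')'(g)|\le1+2|g|,\qquad T_i'(g)\le2(1+|g|),\qquad|T_i''(g)|\le C(1+g^2). \tag{9}$$

Order the coefficients so that $|w_1|\ge|w_2|\ge\cdots$. Let $k=\lceil C_0\ell\rceil$, with $C_0$ chosen in Step 2. We may add components with zero coefficients so that $n>k$. Put

$$\sigma^2=\sum_{i\ge1}\min(w_i^2,w_k^2)=kw_k^2+\sum_{i>k}w_i^2 .$$

**Step 1: One component.** Fix $g$ and assume $s\le1/5$. The increments

$$\Delta_i=w_i\big(T_i(\rho g_i+\tau\xi_i)-T_i(g_i)\big)$$

are independent. Put $m_i=\mathbb E\Delta_i$ and $d_i=|w_i|T_i'(g_i)$. We have $1-\rho\le s^2/2$ and $s/2\le\tau\le s$. Expanding $T_i$ around $\rho g_i$ and using the last two bounds in (9) gives

$$|m_i|\le Cs^2|w_i|(1+g_i^2),\qquad\mathbb E(\Delta_i-m_i)^4\le Cs^4w_i^4(1+g_i^2)^2. \tag{10}$$

Suppose now that $s(1+|g_i|)\le1$. The move then has length at most $s(1+|\xi_i|)$. By (9), $\log T_i'$ varies along it by at most $2(1+|\xi_i|)+2s^2(1+|\xi_i|)^2$. Expanding around $g_i$ gives

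$$|m_i|\le Cs^2(1+|g_i|)d_i,\qquad\mathbb E(\Delta_i-m_i)^4\le Cs^4d_i^4,\qquad\operatorname{Var}\Delta_i\ge cs^2d_i^2. \tag{11}$$

The last bound holds because $\Delta_i$ is monotone in $\xi_i$, with slope of size at least $csd_i$ on $[-1,1]$.

**Step 2: Typical starting points.** Outside a set of $\gamma$-measure at most $Ce^{-ck}$, the following hold:

1. $\sum_{i\le k}(1+|g_i|)^2\le Ck$;
2. $\sum_{i>k}w_i^2(1+g_i^2)\le C\sigma^2$;
3. $|\sum_{i>k}m_i|\le Cs^2\sqrt k\,\sigma$;
4. $\sum_{i\ge1}\min(w_i^2,w_k^2)\mathbb 1_{|g_i|\le1}\ge\sigma^2/2$.

Indeed, consider independent centered variables bounded in absolute value by $r_i(1+g_i^2)$. By Bernstein's inequality, their sum is at most $C(\sqrt k\|r\|_2+k\|r\|_\infty)$ in absolute value with probability at least $1-2e^{-k}$. Together with $\sqrt k|w_k|\le\sigma$, this gives items 1–3. Item 3 uses (10) and $\int m_i\,d\gamma=0$, which holds by stationarity. Item 4 follows from Hoeffding's inequality, since the mean exceeds $0.68\,\sigma^2$ and the squared weights sum to at most $\sigma^4/k$.

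Choose $C_0$ so that the exceptional measure is at most $e^{-2\ell}$.

**Step 3: Conclusion.** Fix a typical $g$, and take $c_0$ small. By item 1, (11) applies to every $i\le k$. It also applies when $|g_i|\le1$, and then $d_i\ge e^{-2}|w_i|$. With item 4, the variance $v$ of $S=\sum_i\Delta_i$ satisfies

$$v\ge cs^2\Big(\sum_{i\le k}d_i^2+\sigma^2\Big)>0.$$

Items 1 and 3, (11) and the Cauchy–Schwarz inequality give $|\mathbb ES|\le Cs\sqrt{kv}$. Item 2, (10) and (11) give $\mathbb E(S-\mathbb ES)^4\le Cv^2$.

Let $W=(S-\mathbb ES)/\sqrt v$. By Hölder's inequality, $\mathbb EW_+=\frac12\mathbb E|W|\ge\frac12(\mathbb EW^4)^{-1/2}\ge c_1$ for a universal $c_1>0$. The Cauchy–Schwarz inequality then gives $\mathbb P(W>c_1/2)\ge c_1^2/4$. For $c_0$ small enough, $|\mathbb ES|\le c_1\sqrt v/2$, so $\mathbb P(S\ge0)\ge c_1^2/4$. Take $\beta=c_1^2/8$. $\square$

## C Proof of Theorem 3

The level and the surviving particle are dependent, so a mixing bound at a fixed level does not apply directly. We deal with this by rounding the levels.

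**Step 0: Notation.** The cases $p=0$ and $p=1$ are immediate, so let $0<p<1$. Put $\Lambda(y)=-\log\gamma(H>y)$ and $Z=\Lambda\circ H$. Since $H$ is continuous and has no atom, $\Lambda$ is strictly increasing on its range, and $Z$ is standard exponential under $\gamma$. Let $\lambda_k=\Lambda(L_k)$, and let $G_k$ be the survivor at iteration $k$. Certification is the event $\lambda_m\le\log(1/p)$.

Write $\nu_\lambda$ and $P_\lambda$ for the conditioned measure and the sampler on $\{Z>\lambda\}$. Fix a mesh $\eta>0$. For $\lambda\in\eta\mathbb N$, define

$$S_j=\{\lambda+j\eta<Z\le\lambda+(j+1)\eta\},\qquad\mathcal D(\lambda)=\sum_{j\ge0}\big\|P_\lambda^t\mathbb 1_{S_j}-\nu_\lambda(S_j)\big\|_{L^1(\nu_\lambda)} .$$

**Step 1: Coupling with the idealized algorithm.** Suppose that $\mathcal D(\lambda)\le\mathcal D$ at all grid points $\lambda\le B$. We claim that, for every $u\le B$,

$$|\mathbb P(\lambda_m\le u)-\mathbb P(\Gamma_m\le u)|\le m\big(2\mathcal D+(t+3)\eta\big). \tag{12}$$

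Let $\bar\lambda_k$ be the largest grid point strictly below $\lambda_k$. We compare the law of $(\bar\lambda_k,G_k)$ with a reference law $\Pi_k$. Under $\Pi_k$, the level is a sum of $k$ independent exponential variables of rate $2$, each rounded down to the grid. Given the level $\lambda$, the particle has law $\nu_\lambda$. In both laws, all states with level above $B$ are merged into one absorbing state. Let $e_k$ be the total variation distance between the two laws.

First fix a grid point $\lambda\le B$, and take the two endpoints of a stationary $P_\lambda$-chain of length $t$. Record the rounded lower value of $Z$ and the higher particle. By reversibility, the result gives $(\lambda+j\eta,dg)$ a mass of at least

$$2\,P_\lambda^t\mathbb 1_{S_j}(g)\,\mathbb 1_{Z(g)>\lambda+(j+1)\eta}\;\nu_\lambda(dg).$$

The reference transition gives it the mass

$$(1-e^{-2\eta})e^{-j\eta}\,\mathbb 1_{Z(g)>\lambda+j\eta}\;\nu_\lambda(dg).$$

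Here $(1-e^{-2\eta})e^{-j\eta}\le2\nu_\lambda(S_j)$, and the reference probability that $g\in S_j$ is at most $\eta$. The two transitions are thus within $\eta+2\mathcal D$ in total variation. The same computation for two independent draws gives $e_1\le\eta$.

Now couple the actual state with a state of law $\Pi_k$ so that they differ with probability $e_k$. Run the actual sampler from the first, and the sampler at the grid level from the second, using the same fresh Gaussian vectors. If the states agree, the two chains coincide unless the second one enters its lowest cell $S_0$. That chain is stationary, so this has probability at most $t\eta$. Hence

$$e_{k+1}\le e_k+(t+1)\eta+2\mathcal D .$$

Finally, $\bar\lambda_m<\lambda_m\le\bar\lambda_m+\eta$, the reference level lies in $[\Gamma_m-m\eta,\Gamma_m]$, and the density of $\Gamma_m$ is at most $2$. This proves (12).

**Step 2: Choice of the mesh.** Take

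$$\eta=\frac{\delta}{4m(t+3)},\qquad J=\lceil\eta^{-1}\log(32m/\delta)\rceil .$$

The cells $j\ge J$ contribute at most $2e^{-J\eta}\le\delta/(16m)$ to $\mathcal D(\lambda)$. We show below that the first $J$ cells also contribute at most $\delta/(16m)$. The right side of (12) is then at most $\delta/2$.

In both cases of the theorem, $U\ge2$, $\ell\le2KU$, $e^{-\ell}\le U^{-K}$ and $J+1\le CK^3U^C$, where $C$ does not depend on $K$.

**Step 3: Affine scores.** Take $B=m+\log(2/\delta)\le\ell$. By Theorem 2, the first $J$ cells contribute at most

$$J\big(U^{-K/C}+CK^2U^{2-K}\big)^{1/2}.$$

This is at most $1/(16U)=\delta/(16m)$ when $K$ is large, which settles the case $\log(1/p)\le B$. If $\log(1/p)>B$, note that $\mathbb P(\Gamma_m>B)\le2^me^{-B}\le\delta/2$. By (12) at $u=B$, both probabilities in the theorem then lie in $[1-\delta,1]$. This proves (a).

**Step 4: Concave scores, acceptance.** Take $B=\Lambda(0)\le m$. A grid point $\lambda\le B$ corresponds to a set $A=\{H>L\}$ with $-\infty\le L\le0$. Write $\nu=\nu_\lambda$ and $P=P_\lambda$, and put

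$$\varepsilon_0=\frac\delta{128m},\qquad w=\frac{\varepsilon_0\Delta}m,\qquad A'=\{H>L+w\}.$$

Marginals of log-concave functions are log-concave [Prékopa, 1973], so $\Lambda$ is convex. Consequently,

$$\nu(A\setminus A')\le\Lambda(L+w)-\Lambda(L)\le w\Lambda(\Delta)/\Delta\le\varepsilon_0 .$$

If $L=-\infty$, then simply $A'=A$.

We next use the rotation argument of Maurey and Pisier [Pisier, 1986]. Let $G,\xi\sim\gamma$ be independent. The proposal $G'$ is the endpoint of the arc $G\cos\vartheta+\xi\sin\vartheta$, for $0\le\vartheta\le\arctan s\le s$. At each point of the arc, position and velocity are independent standard Gaussian vectors. Integrating $\nabla H$ along the arc and applying Jensen's inequality gives

$$\mathbb Ee^{u(H(G)-H(G'))}\le e^{u^2s^2\theta^2\Delta^2/2}\qquad\text{for all }u\in\mathbb R.$$

Since $w=3s\theta\Delta\sqrt\ell$, it follows that

$$\gamma\{g\in A':Q(g,A)\le\tfrac12\}\le2\,\mathbb P\big(H(G)-H(G')>w\big)\le2e^{-9\ell/2}\le e^{-2\ell}.$$

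Proposition 2 therefore applies with $\beta=1/2$. Its constant is $R=C\theta^2m^4\ell^2/\delta^2$.

**Step 5: Concave scores, decorrelation.** Merge the cells $j\ge J$ into a single cell $S_J$. Put $u_{i,j}=P^i\mathbb 1_{S_j}$ for $0\le j\le J$, so that $\sum_ju_{i,j}=1$. The entropy

$$\mathcal H_i=-\sum_j\int u_{i,j}\log u_{i,j}\,d\nu$$

lies in $[0,\log(J+1)]$. Apply the inequality $\operatorname{Ent}(u)\ge\operatorname{Var}(\sqrt u)$ under each $P(g,\cdot)$, integrate, and use (6). This gives $\mathcal H_{i+1}-\mathcal H_i\ge\sum_j\mathcal E(\sqrt{u_{i,j}})$. Hence some $i<t$ has $\sum_j\mathcal E(\sqrt{u_{i,j}})\le\log(J+1)/t$. For this $i$, Proposition 2 yields

$$\sum_j\operatorname{Var}_{\nu'}\sqrt{u_{i,j}}\le\frac{R\log(J+1)}t+R(J+1)e^{-\ell}\le C\varepsilon_0^2\,\frac{\log K}K+CK^5U^{C-K}\le2\varepsilon_0^2$$

when $K$ is large.

Because $P$ contracts $L^1(\nu)$, the first $J$ cells contribute to $\mathcal D(\lambda)$ at most

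$$\iint\sum_j|u_{i,j}(g)-u_{i,j}(g')|\;\nu(dg)\,\nu(dg').$$

The integrand is at most $2$, so the pairs outside $A'\times A'$ contribute at most $4\varepsilon_0$. By the Cauchy–Schwarz inequality, the integrand is also at most

$$2\Big(\sum_j\big(\sqrt{u_{i,j}(g)}-\sqrt{u_{i,j}(g')}\big)^2\Big)^{1/2}.$$

The pairs in $A'\times A'$ thus contribute at most $2\big(2\sum_j\operatorname{Var}_{\nu'}\sqrt{u_{i,j}}\big)^{1/2}\le4\varepsilon_0$. The total is at most $8\varepsilon_0=\delta/(16m)$, as required in Step 2. Inequality (12) at $u=B$ proves (b). $\square$
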